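# THE COST CURVES OF TWO COMPETING QUEUES: UNIVERSALITY AND SHARP SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two discrete-time queues with independent batch arrivals share a server. In each slot a coin of bias $\eta$ selects one of two non-idling stationary policies. The cost per slot is the $\delta$-th power of a linear holding cost with distinct $\mu c$ indices, and $J(\eta)$ denotes its long-run average.

For every stable system of this kind whose batch tail is of order $n^{-\gamma}$, with $\gamma>\delta+1$, the possible shapes of $J$ on compact subintervals of $(0,1)$ are determined. Up to an affine change of the cost scale, they are exactly the functions in the Hölder–Zygmund class of order $2(\gamma-\delta-1)$. Deterministic policies suffice. If the arrival law may be chosen and the two policies may be randomized, then every continuous function on $[0,1]$ is a cost curve in the same sense.

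It is also shown, for each arrival law with $\delta+1$ moments, that the $\delta+2$ moments assumed by Makowski and Shwartz are necessary for all cost curves to be Lipschitz on $[0,1]$. Finally, their stochastic approximation can converge arbitrarily slowly under the hypotheses of their convergence theorem.

Keywords: competing queues, randomized policies, Poisson equation, stochastic approximation, Bernoulli factory.

## 1. INTRODUCTION

### 1.1 The cost curve

Constrained scheduling problems lead to policies which toss a coin in each slot in order to choose between two stationary policies $\overline g$ and $\underline g$ [11]. The bias must solve an equation $J(\eta)=V$. Makowski and Shwartz [8] solve it on-line, for a single-server network, by a stochastic approximation. Following Métivier and Priouret [9], they base the convergence proof on Lipschitz continuity in $\eta$.

Their smoothness result [8, Thm. 6.2, Cors. 6.3–6.4] covers any two non-idling stationary policies. If the cost grows with degree $\delta$ and the batches have $\delta+2$ moments, then $J$ is Lipschitz. The solution of the Poisson equation at state $x$ then has Lipschitz constant $O(|x|^{\delta+2})$. With $\delta+1$ moments, $J$ is continuous. Strict monotonicity of $J$ is assumed in their convergence theorem, and is verified for certain priority rules.

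Later work supplies other sufficient conditions. Carè et al. [2] obtain Lipschitz continuity for the Poisson equation under geometric drift and minorization. Rhee and Glynn [12] give Lyapunov conditions for differentiability which allow heavy tails. In their G/G/1 example, a cost of degree $\delta$ calls for a tail index above $\delta+2$. For randomization between the two priority rules, Walraevens, van Leeuwaarden and Boxma [14] develop power series in the bias.

The question taken up here is the converse one: which functions actually occur as cost curves? It is answered for two queues without routing. Under power-law traffic, one smoothness condition is the only restriction on the shape of $J$ inside $(0,1)$.

### 1.2 Bernoulli factories

The closest earlier results concern the simulation of an $F(\eta)$-coin by an $\eta$-coin. Keane and O'Brien [6] showed that this is possible for every continuous $F:[0,1]\to(0,1)$. Nacu and Peres [10] and Holtz, Nazarov and Peres [5] related the number of tosses to the smoothness of $F$. Taylor [13] proved that a uniform tail $O(n^{-q})$ is attainable exactly when polynomials of degree $d$ approximate $F$ within $O(d^{-2q})$. Two ideas are borrowed from this literature: that $n$ tosses resolve the bias at scale $n^{-1/2}$, and that a function can be assembled from corrections at successive scales. The easy half of Theorem 3.1 adapts the necessity arguments of [5,13].

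The constructions in those papers do not carry over. A factory counts its tosses and heads exactly, and then consults an arbitrary table. A stationary policy sees only two queue lengths, both disturbed by the traffic. One direction of the state space is taken up by the workload, which cannot be controlled. In the other direction there is an order constraint. For instance, when services never fail, two trajectories with the same workload, arrivals and coins cannot cross. A count stored in that direction therefore cannot simply be read through an oscillating table.

The remedy is to count heads, displace the state slightly by an amount which depends on the count, and then count tails. The two counts cancel to first order, and the remaining displacement is read by a single threshold. The cancellation is analogous to a spin echo.

### 1.3 Overview of the paper

The model and the results are given in Sections 2 and 3, and some standard estimates in Section 4. Section 5 carries out the construction at one scale, and Section 6 combines the scales so that all errors cancel. Section 7 treats the Lipschitz property by a separate construction. Consequences for the steering problem are drawn in Section 8.

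## 2. THE MODEL

### 2.1 Assumptions

The state $X(k)\in\mathbb N^2$ lists the queue sizes at time $k$. Write $|x|=|x_1|+|x_2|$, and let $e_1,e_2$ be the unit vectors. If a nonempty queue $U(k)\in\{1,2\}$ is served, then
$$X(k+1)=X(k)+A(k)-B_{U(k)}(k)\,e_{U(k)} .$$
If the system is empty, then $X(k+1)=A(k)$. The following assumptions are in force throughout.

**(R1):** The sequences $A_1(\cdot),A_2(\cdot),B_1(\cdot),B_2(\cdot)$ are mutually independent, and each is i.i.d. The rv $A_i$ takes values in $\mathbb N$ and has mean $\lambda_i>0$. The rv $B_i$ is Bernoulli with mean $\mu_i\in(0,1]$. Moreover $\rho:=\lambda_1/\mu_1+\lambda_2/\mu_2<1$.

**(R2):** The cost is $c(x)=(c_1x_1+c_2x_2)^\delta$, where $\delta\ge1$ is an integer, $c_1,c_2\ge0$ and $c_1\mu_1\ne c_2\mu_2$.

**(R3):** $E|A|^{\delta+1}<\infty$.

The queue-length constraint of [11] corresponds to $c(x)=x_2$. Since $0<\lambda_i<1$, both $A_i$ are nondegenerate and vanish with positive probability. Set
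$$\bar q(n):=P[|A|>n],\qquad \omega(n):=n^{\delta+1}\bar q(n).$$

A *pair* $(\overline g,\underline g)$ consists of two non-idling Markov stationary policies, possibly randomized. The policy $f^\eta$ follows $\overline g$ with probability $\eta$ and $\underline g$ otherwise, independently in each slot. Its long-run average cost $J(\eta)$, $0\le\eta\le1$, is the *cost curve* of the pair.

The letter $K$ denotes positive constants which may change from line to line. They never depend on the pair, on $\eta$, or on the scale $n$. The notation $\asymp$ means equality up to such constants.

### 2.2 Recurrence properties

Let $T:=\inf\{k>0:X(k)=0\}$ and $C(\eta,x):=E^\eta_x\sum_{k<T}c(X(k))$. By [8, Prop. 5.3, Thm. 6.1], the law of $T$ is the same under all non-idling policies, and
$$E_xT\le K(1+|x|),\qquad E_xT^{\delta+1}\le K(1+|x|^{\delta+1}),\qquad J(\eta)=\frac{C(\eta,0)}{E_0T}. \tag{2.1}$$
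The Poisson equation is solved by $h(\eta,x)=C(\eta,x)-J(\eta)E_xT$.

At most one customer leaves per slot, so that
$$\sum_{k<T}c(X(k))\le KT^{\delta+1}. \tag{2.2}$$
For $x\neq0$, the rv $T$ is distributed as a sum of $|x|$ independent busy periods, each started by one customer. By Jensen's inequality, the rvs $(T/|x|)^{\delta+1}$, $x\ne0$, are uniformly integrable. Hence, when $|x|=O(n)$, *an event of probability $o(1)$ contributes $o(n^{\delta+1})$ to $C(\eta,x)$.*

## 3. THE RESULTS

For $\alpha>0$, the Hölder–Zygmund class $\Lambda^\alpha$ on a compact interval consists of the continuous functions whose differences of order $\lfloor\alpha\rfloor+1$ and step $u$ are uniformly $O(u^\alpha)$. For non-integer $\alpha$ it is the usual Hölder class.

Call $F:[0,1]\to\mathbb R$ *realizable* in a given system if both of the following hold.

**(a)** For every $\varepsilon\in(0,1/2)$ there are a *deterministic* pair and constants $V$ and $b\in(0,1]$ such that
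$$J=V+bF\ \text{ on }[\varepsilon,1-\varepsilon],\qquad |J-V-bF|\le\varepsilon b\ \text{ on }[0,1].$$

**(b)** There are a pair, possibly randomized, and constants $V$ and $b\in(0,1]$ such that $J=V+bF$ on all of $[0,1]$.

Some normalization is unavoidable, since by (2.1)–(2.2) the cost curves of a given system are uniformly bounded.

**Theorem 3.1.** *Assume* **(R1)–(R3)** *and $\bar q(n)\asymp n^{-\gamma}$ for some real $\gamma>\delta+1$. Set $\alpha:=2(\gamma-\delta-1)$.*

*(i) Every cost curve belongs to $\Lambda^\alpha$ on every compact subinterval of $(0,1)$.*

*(ii) Every function in $\Lambda^\alpha[0,1]$ is realizable.*

Functions in $\Lambda^\alpha$ extend to larger intervals. Thus the cost curves on a compact subinterval of $(0,1)$ form exactly the class $\Lambda^\alpha$, up to normalization. The traffic, the service rates and the cost are all prescribed here, and only the two policies are chosen.

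**Theorem 3.2.** *Fix $\mu_1,\mu_2\in(0,1]$ and a cost satisfying* **(R2)**. *Every continuous function on $[0,1]$ is realizable under some arrival law satisfying* **(R1)** *and* **(R3)**.

The endpoints of $[0,1]$ are more demanding than the interior. The next result needs no regularity of the tail.

**Theorem 3.3.** *Under* **(R1)–(R3)** *there is a deterministic pair with the following properties.*

*(i) For $x=(i,i)$ and all large $i$,*
$$\liminf_{\eta\downarrow0}\ \eta^{-1}|C(\eta,x)-C(0,x)|\ge |x|^{\delta+2}/K .$$

*(ii) If $E|A|^{\delta+2}=\infty$, then $\eta^{-1}|J(\eta)-J(0)|\to\infty$ as $\eta\downarrow0$.*

Together with [8, Cor. 6.3], this shows that *all cost curves of the system are Lipschitz on $[0,1]$ if and only if $E|A|^{\delta+2}<\infty$.* When that moment is finite, (i) also holds for $h$, because $E_xT=O(|x|)$. The growth exponent $\delta+2$ of [8, Cor. 6.4] is therefore optimal, even for Bernoulli arrivals.

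The policies constructed below are not priority rules. No description of all cost curves on the closed interval is claimed.

## 4. BUSY-PERIOD ESTIMATES

### 4.1 Fluid behavior

Define
$$t(x):=\frac{x_1/\mu_1+x_2/\mu_2}{1-\rho},\qquad v_i:=(\lambda_1,\lambda_2)-\mu_ie_i,\qquad t_*:=\max_i t(e_i).$$
Then $t(e_i)\ge1$ and $t(v_i)=-1$. For $X(0)=x\ne0$ and $k\le T$, write
$$X(k)=x+\sum_{i<k}v_{U(i)}+M(k),\qquad t(X(k))=t(x)-k+t(M(k)). \tag{4.1}$$
Here $M$ is a martingale, stopped at $T$, whose increments have bounded conditional second moments. For $r,u>0$ and any stopping time $\sigma$, Doob's inequality gives
$$P_x\Big[\max_{k\le T}|M(k)|>r\Big]\le K|x|/r^2, \tag{4.2}$$
$$P\big[\,|M(\sigma+k)-M(\sigma)|>r+uk\text{ for some }k\,\big]\le K/(ur). \tag{4.3}$$
For (4.3), apply the inequality on $k\le2^ir/u$ with threshold $2^{i-1}r$, and sum over $i\ge0$. In particular,
$$P_x[\,t(X(k))\ge t(x)+r\text{ for some }k\le T\,]\le K/r. \tag{4.4}$$

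At scale $n$, a path is called *calm* if $\max_{k\le T}|M(k)|\le n^{2/3}$. By (4.2), this has probability $1-o(1)$ when $|x|=O(n)$.

As long as queue 2 has priority,
$$\big|X_2(k)-(x_2-(\mu_2-\lambda_2)k)^+\big|\le1+2\max_{i\le k}|M(i)|. \tag{4.5}$$
The lower estimate follows directly from (4.1). For the upper one, apply (4.1) from the last zero of $X_2$, if there is one. Thus a calm path stays within $O(n^{2/3})$ of the *priority fluid path*. On that path $t$ decreases at unit rate, while $x_2$ decreases at rate $\mu_2-\lambda_2$ until it vanishes.

If queue 2 has priority on the column $x_1=j\ge1$, then $X_1$ can pass below $j$ only from the state $(j,0)$. This fact provides exact entrance and exit states.

**Lemma 4.1.** *Suppose that queue 2 has priority on $\{x_1\ge j,\ x_2<x_1\}$. From any state with $x_1\ge j$ and $x_2\le x_1/2$, the process reaches $(j,0)$ without leaving this set, with probability at least $1-K/j$.*

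**Proof:** It may be assumed that $j$ is large. By (4.2) and (4.5), with probability at least $1-K/x_1$ the bound $X_2<3x_1/4$ holds for as long as priority is in force. The process then reaches $(\max\{j,\lceil3x_1/4\rceil\},0)$ inside the set. Repeat the argument from there. The failure probabilities form a geometric sum bounded by $K/j$. ■

### 4.2 Large batches

The next lemma is a version of the familiar principle that a large excursion is caused by one large jump; see [1].

**Lemma 4.2.** *For each $\Gamma>0$ there is $\theta\in(0,1)$ with the following property. Let $X(0)=0$, $\tau:=\inf\{k:|A(k)|>\theta n\}$ and $1\le\kappa\le1+1/n$. Let $\sigma$ be the hitting time of a subset of $\{t\ge n\}$. Then, for large $n$ and uniformly over non-idling policies,*
$$\sum_k\kappa^kP[T>k,\tau\ge k]\le K, \tag{4.6}$$
$$P[T>n,\tau\ge n]+E[\kappa^\sigma;\ \sigma<T,\ \sigma\le\tau]=o(n^{-\Gamma}). \tag{4.7}$$

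**Proof:** Put $u:=\log n/(2t_*\theta n)$. Let $\xi$ be the increment of $t(X)$ from a nonempty state when batches larger than $\theta n$ are deleted. Conditionally on the past, $E\xi\le-1$, $E\xi^2\le K$ and $e^{u\xi}\le\sqrt n$. Hence, for large $n$,
$$Ee^{u\xi}\le1-u+Ku^2\sqrt n\le1-u/2,\qquad \kappa(1-u/2)\le1 .$$

Let $\Omega_k:=\{T>k,\tau\ge k\}$, and set
$$Y_k:=e^{ut(X(k))}\mathbf 1_{\Omega_k},\qquad W_k:=u^{-1}(e^{ut(X(k))}-1)\mathbf 1_{\Omega_k}.$$
The same expansion gives $EY_1+EW_1\le K$. With $\mathcal F_k$ denoting the history, for $k\ge1$,
$$E[Y_{k+1}|\mathcal F_k]\le(1-u/2)Y_k,\qquad E[W_{k+1}|\mathcal F_k]\le(1-u/2)W_k-\tfrac12\mathbf 1_{\Omega_k}.$$
Multiplying the second inequality by $\kappa^{k+1}$ and summing gives (4.6). By the first inequality and optional stopping, the left side of (4.7) is at most $Ke^{-un/2}=Kn^{-1/(4t_*\theta)}$. Take $\theta$ small. ■

## 5. A MODIFICATION AT ONE SCALE

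### 5.1 The statement

A sequence of positive integers with $n_{m+1}\ge2n_m$ is called *regular* if

**(S1):** $\sup_m\bar q(\theta n_m)/\bar q(n_m/\theta)<\infty$ for every $\theta\in(0,1)$;

**(S2):** $\omega(n_m)\asymp\varrho^m$ for some $\varrho\in(0,1)$.

In this section $n$ tends to infinity along a fixed regular sequence. By (S2) and the growth of $n_m$, eventually $\bar q(n)\ge n^{-\Gamma}$ for some $\Gamma$. Lemma 4.2 is used with this $\Gamma$.

Let $g_0$ be the non-idling policy which serves the shorter queue when both are nonempty, with a fixed rule for ties. Trigonometric polynomials are real and $2\pi$-periodic, and $\|\cdot\|$ is the supremum norm.

**Proposition 5.1.** *There are constants $L$ and $z_0>0$, and for each large $n$ numbers $\beta,w$ with $|\beta|\le K\omega(n)$ and $|w|\asymp\omega(n)$, such that the following holds.*

*Let both policies of a deterministic pair equal $g_0$ outside $\{|x|\le n\}$. Let $\psi$ be a trigonometric polynomial of degree at most $\sqrt n$ with $\|\psi\|\le z_0$. Then a change inside $\{n<|x|\le6Ln\}$ produces a deterministic pair with*
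$$J^{\rm new}-J^{\rm old}=\beta+w(\psi+\Theta),$$
*where*
$$|\Theta|\le K\|\psi\|^2+o(1)\quad\text{on }[0,1], \tag{5.1}$$
$$|\Theta^{(i)}|\le K_{i,\varepsilon}\,n^{i/2}\quad\text{on }[\varepsilon,1-\varepsilon],\qquad i\ge0,\ \ 0<\varepsilon<1/2. \tag{5.2}$$
*The estimates are uniform in $\psi$ and in the old pair.*

The proof occupies the rest of the section.

### 5.2 The construction

Fix an integer $\ell\ge12/\min_i\lambda_i$, and then an integer $L\ge\max\{2\ell+14,\,2t_*\}$. One further largeness requirement is imposed in Section 5.3.

The assumptions are symmetric in the two queues. Label them, separately for each $n$, so that $P[A_1\ge3Ln]\ge\frac12\bar q(6Ln)$. By (S1) and the pigeonhole principle, there is an integer $j\in[2Ln,3Ln]$ with
$$P[A_1\ge j]\asymp\bar q(n),\qquad P[\,|A_1-j|\le n^{4/5}]=o(\bar q(n)). \tag{5.3}$$
The entrance state is $x^\circ:=(j,0)$ and the exit state is $x^\bullet:=(Ln,0)$.

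The vectors $v_1,v_2$ are linearly independent. Introduce coordinates $(s,y)$ by
$$x=x^\circ+(s-y)v_1+yv_2,\qquad\text{so that}\quad s=t(x^\circ)-t(x),\quad x_2=\lambda_2s-\mu_2y .$$
Up to martingale terms, $s$ counts all slots and $y$ counts those given to queue 2.

Let $H$ be a constant and $\phi:\mathbb R\to\mathbb R$ a function, both chosen in Section 5.3, such that
$$\|\phi\|\le H,\qquad \operatorname{Lip}\phi\le\sqrt n/2. \tag{5.4}$$
Set $s_0=0$, $s_1=\ell n$, $s_2=s_1+n$, $s_3=s_2+2H\sqrt n$, $s_4=s_3+n$ and $s_5=s_4+3n$. The pair is changed only on
$$G:=\{x:\ 0\le s<s_5,\ \ \lambda_2s/2-n^{3/4}\le x_2<x_1\}.$$
Phase $i$ is the part of $G$ where $s_{i-1}\le s<s_i$. The new actions are as follows.

| Phase | Action | Purpose |
|---|---|---|
| 1 | Both policies serve queue 1. | Fill queue 2 |
| 2 | $\overline g$ serves queue 2 and $\underline g$ serves queue 1. | Count heads |
| 3 | Both serve queue 2 if $s-s_2\ge\sqrt n\,(H-\phi(y/n))$, and queue 1 otherwise. | Displace |
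| 4 | $\overline g$ serves queue 1 and $\underline g$ serves queue 2. | Count tails |
| 5 | Both serve queue 2 if $y-n-H\sqrt n>(s-s_4)/2$, and queue 1 otherwise. | Amplify |

For large $n$ the new pair is non-idling, since $x_1>0$ on $G$ and $x_2>0$ in Phases 2–5. The choice of $L$ gives
$$\max_{|x|\le2n}t(x)\ \le\ t(x^\bullet)\ \le\ \min_Gt-n. \tag{5.5}$$
Also $x_2<x_1\le j$ on $G$. Hence $G\subset\{n<|x|\le6Ln\}$.

### 5.3 The choice of the displacement

Divide space and time by $n$, and consider two fluid paths from $x^\circ/n$, parametrized by $s$. On both, $y$ has slope $0$ on $[0,\ell]$, slope $\eta$ on $[\ell,\ell+1]$ and slope $1-\eta$ on $[\ell+1,\ell+2]$. On $[\ell+2,\ell+5]$ the slope is $1$ for the path $+$ and $0$ for the path $-$. Both then follow the priority fluid path to $(L,0)$.

Let $I_\pm(\eta)$ be the integrals of $c$ along these paths. Since $y=1$ at $s=\ell+2$ for every $\eta$, the difference $\Delta:=I_+(\eta)-I_-(\eta)$ does not depend on $\eta$.

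At fixed $s$,
$$\partial_yc=\delta(c_1\mu_1-c_2\mu_2)(c_1x_1+c_2x_2)^{\delta-1},$$
which does not change sign. On the rectangle $[\ell,\ell+5]\times[0,4]$ in $(s,y)$, each $x_i$ varies by at most $9$. Both are as large as desired if $\ell$, and with it $L$, is large. Choose these constants so that $\max|\partial_yc|\le2\min|\partial_yc|$ on the rectangle.

The two paths remain ordered in $y$. Hence $|\Delta|\ge\frac92\min|\partial_yc|$, and in particular $|\Delta|\asymp1$. Also $|I_-(\eta)-I_-(\frac12)|\le\frac12\max|\partial_yc|$. Therefore
$$\Pi_0(\eta):=\frac12+\frac{I_-(\frac12)-I_-(\eta)}{\Delta}\ \in\ \Big[\frac14,\frac34\Big]. \tag{5.6}$$
If the path $+$ is taken with probability $\Pi_0(\eta)$, the mean fluid cost does not depend on $\eta$.

Let $\nu(p)$ be the variance of one increment of $y-ps$ when both queues are nonempty and queue 2 is served with probability $p$. This increment has mean zero. The function $\nu$ is a polynomial. It is positive on $[0,1]$, because $A_1$ and $A_2$ are independent and nondegenerate.

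Let $Z,Z'$ be independent centered Gaussian rvs with variances $\ell\nu(0)+\nu(\eta)$ and $\nu(1-\eta)$. It is shown in Section 5.4 that the probability of the path $+$ is asymptotically
$$\Pi(\eta):=P\big[Z+Z'+\phi(\eta+Z/\sqrt n)>0\big].$$

**Lemma 5.2.** *There are constants $H,z_0$ such that, for large $n$ and every $\psi$ as in Proposition 5.1, some $\phi$ satisfying (5.4) gives*
$$\Pi=\Pi_0+\psi+O(\|\psi\|^2+n^{-1/2})\quad\text{on }[0,1].$$

**Proof:** Define $\phi_0(\eta)$ by $P[Z+Z'+\phi_0(\eta)>0]=\Pi_0(\eta)$. It is bounded and Lipschitz, uniformly in $n$. Choose $H\ge\|\phi_0\|+1$. Here and below, functions of $\eta$ are extended by their endpoint values outside $[0,1]$.

Take $\phi=\phi_0+\phi_1$, condition on $Z$, and expand the distribution function of $Z'$. With $f$ denoting the density of $Z'$,
$$\Pi(\eta)=\Pi_0(\eta)+E\big[f(Z+\phi_0(\eta))\,\phi_1(\eta+Z/\sqrt n)\big]+O(\|\phi_1\|^2+n^{-1/2}).$$
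A product of Gaussian densities is a multiple of a Gaussian density. The expectation therefore equals
$$a(\eta)\,E\,\phi_1\Big(\eta+\frac{m(\eta)+\sqrt{v(\eta)}\,\xi}{\sqrt n}\Big), \tag{5.7}$$
where $\xi$ is standard normal. The functions $a,m,v$ are uniformly bounded and Lipschitz, and $a,v\ge1/K$.

Define
$$\Psi(u;m,v):=\sum_{i\ge0}\frac1{i!}\Big(-\frac v{2n}\Big)^i\psi^{(2i)}\big(u-m/\sqrt n\big).$$
Checking each Fourier mode shows that
$$E\,\Psi\big(\eta+(m+\sqrt v\,\xi)/\sqrt n;\ m,v\big)=\psi(\eta).$$
Bernstein's inequality [3] gives $\|\psi^{(i)}\|\le n^{i/2}\|\psi\|$. Hence $\Psi$, $\partial_m\Psi$, $\partial_v\Psi$ and $n^{-1/2}\partial_u\Psi$ are all $O(\|\psi\|)$ for bounded $v$.

Put $\phi_1(u):=\Psi(u;m(u),v(u))/a(u)$. Then $\|\phi_1\|\le K\|\psi\|$ and $\operatorname{Lip}\phi_1\le K\sqrt n\|\psi\|$, so (5.4) holds if $z_0$ is small. In (5.7), replacing $a(u),m(u),v(u)$ by their values at $\eta$ causes an error $O(n^{-1/2})$. Thus (5.7) equals $\psi(\eta)+O(n^{-1/2})$. ■

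### 5.4 The passage through $G$

Let $I_0$ be the cost of the priority fluid path from $x^\circ/n$ to $(L,0)$.

**Lemma 5.3.** *Uniformly in $\eta$, in the old pair and in $\phi$ satisfying (5.4),*
$$C^{\rm new}(\eta,x^\circ)-C^{\rm old}(\eta,x^\circ)=n^{\delta+1}\big(I_-(\eta)+\Delta\,\Pi(\eta)-I_0+o(1)\big).$$

**Proof:** Start the new process at $x^\circ$, and let $k_i$ be the first time at which $s\ge s_i$. Arrivals only decrease $s$, so $s(k_i)=s_i+O(1)$. The pathwise statements below hold with probability $1-o(1)$.

**Step 1: The sides of $G$ are not reached.** Consider a calm path up to time $(\ell+6)n$, stopped at the first violation of $\lambda_2s/2-n^{3/4}\le X_2<X_1$. On this stretch $X_1>Ln$ and $s(k)=k+O(n^{2/3})$. Queue 2 is served only when $s<0$ or $s\ge s_1$, whence $y(k)\le(k-\ell n)^++O(n^{2/3})$. Since $\ell\lambda_2\ge12$,
$$\lambda_2k/2-O(n^{2/3})\le X_2(k)\le k+O(n^{2/3})\le X_1(k)/2 .$$
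So no violation occurs. Moreover $k_i=s_i+O(n^{2/3})$, and $k_5+n^{1/4}<(\ell+6)n$.

By (4.1) and (4.3), $s\ge s_i$ holds from time $k_i+n^{1/4}$ until $T$, for $0\le i\le5$. Thus the rule of Phase $i$ governs all but $O(n^{1/4})$ of the slots in $[k_{i-1},k_i)$. After time $k_5+n^{1/4}$ the set $G$ is not visited again before $T$.

**Step 2: The counts.** Define $Z_n,Z_n'$ by
$$y(k_2)=\eta n+\sqrt nZ_n,\qquad y(k_4)-y(k_3)=(1-\eta)n+\sqrt nZ'_n .$$
In Phases 1, 2 and 4, queue 2 is served with probability $p=0$, $\eta$ and $1-\eta$, respectively. By Step 1, on $[k_{i-1},k_i]$ the increment of $X$ is within $O(n^{1/4})$ of the random walk which uses that probability in every slot. This walk is independent of $\mathcal F_{k_{i-1}}$.

For the walk, $y-ps$ is a centered i.i.d. sum with variance $\nu(p)$ per step. By Kolmogorov's inequality, replacing the number of steps by $s_i-s_{i-1}$ changes the sum by $o(\sqrt n)$ in probability. Its increments are dominated by $K(1+|A|)$, so the central limit theorem applies uniformly in $p$. Consequently, along any convergent sequence of biases, $(Z_n,Z'_n)$ converges in law to $(Z,Z')$.

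**Step 3: The displacement.** Apply (4.3) at time $k_2$, with $r=n^{1/3}$ and $u=n^{-1/6}$. It shows that $k_3-k_2=O(\sqrt n)$ and that $M$ varies by $O(n^{1/3})$ on $[k_2,k_3]$.

Let $d:=s-s_2-\sqrt n(H-\phi(y/n))$. By (5.4), $d(k_3)\ge0$, and over any $i$ consecutive slots of this interval $d$ increases by at least $i/2-O(n^{1/3})$. So, apart from $O(n^{1/3})$ slots, queue 1 is served until $d$ first becomes nonnegative, and queue 2 afterwards. Until that switch, $y=y(k_2)+O(n^{1/3})$. Hence
$$y(k_3)-y(k_2)=\sqrt n\,\big(H+\phi(\eta+Z_n/\sqrt n)\big)+O(n^{1/3}).$$

**Step 4: The threshold.** Let $d':=y-n-H\sqrt n-(s-s_4)/2$. Steps 2 and 3 give
$$d'(k_4)/\sqrt n=Z_n+Z_n'+\phi(\eta+Z_n/\sqrt n)+o(1).$$
The maps $z\mapsto\phi(\eta+z/\sqrt n)$ are uniformly bounded and uniformly Lipschitz. Every sequence of choices of $\eta$ and $\phi$ therefore has a subsequence along which $\eta$ converges and these maps converge locally uniformly. The limit law of $d'(k_4)/\sqrt n$ has a density, because of the independent term $Z'$. It follows that, uniformly,
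$$P[d'(k_4)>n^{1/3}]=\Pi(\eta)+o(1),\qquad P[d'(k_4)<-n^{1/3}]=1-\Pi(\eta)+o(1).$$
In Phase 5 the drift of $d'$ is $\frac12$ when $d'>0$, and $-\frac12$ otherwise. By (4.3) and Step 1, $d'$ keeps its sign until $k_5$.

**Step 5: The cost.** After time $k_5+n^{1/4}$, Lemma 4.1 and (4.5) carry the process to $x^\bullet$. Up to that visit, the scaled process is within $o(1)$ of the path $+$ or the path $-$, according to the sign in Step 4. By the uniform integrability of Section 2.2 and the Markov property,
$$C^{\rm new}(\eta,x^\circ)=n^{\delta+1}\big(I_-(\eta)+\Delta\Pi(\eta)+o(1)\big)+C^{\rm new}(\eta,x^\bullet).$$
Similarly, $C^{\rm old}(\eta,x^\circ)=n^{\delta+1}(I_0+o(1))+C^{\rm old}(\eta,x^\bullet)$. By (4.4) and (5.5), the probability of reaching $G$ from $x^\bullet$ before $T$ is $O(1/n)$. The two costs from $x^\bullet$ thus differ by $o(n^{\delta+1})$. ■

### 5.5 The entrance into $G$

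Let $X(0)=0$ and let $\sigma$ be the hitting time of $G$. The old and the new process agree up to time $\sigma$.

**Lemma 5.4.** *Uniformly in $\eta$ and in the old pair,*
$$P[\sigma<T,\ X(\sigma)=x^\circ]=E_0T\cdot P[A_1\ge j]+o(\bar q(n)),$$
$$P[\sigma<T,\ X(\sigma)\ne x^\circ]=o(\bar q(n)).$$

**Proof:** By (4.7), only the event $\{\tau<\sigma\wedge T\}$ matters. For any set $\mathcal A$ of batches larger than $\theta n$,
$$P[\tau<\sigma\wedge T,\ |X(\tau)|\le\sqrt n,\ A(\tau)\in\mathcal A]=P[A\in\mathcal A]\sum_kP[k<\sigma\wedge T,\ \tau\ge k,\ |X(k)|\le\sqrt n].$$
The $k$-th term of the sum lies between $P[T>k]-P[\sum_{i<k}|A(i)|>\sqrt n]$ and $P[T>k]$. So the sum tends to $E_0T$, uniformly. Since $P[\tau<T]\le E_0T\,\bar q(\theta n)$, the case $|X(\tau)|>\sqrt n$ has probability $o(\bar q(n))$ by (S1).

By independence, the batches with $|A|>\theta n$ and $\min_iA_i>\sqrt n$ have probability at most $2\bar q(\theta n/2)\bar q(\sqrt n)=o(\bar q(n))$. By (5.3), those with $|A_1-j|\le n^{4/5}$ may also be ignored. Three cases remain for the batch $A=A(\tau)$ and the state $x=X(\tau+1)$.

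*Case 1: $A_1>j+n^{4/5}$ and $A_2\le\sqrt n$.* By Lemma 4.1, with probability $1-o(1)$ the process reaches $x^\circ$ inside $\{x_1\ge j\}$. That set meets $G$ only at $x^\circ$.

*Case 2: $A_1<j-n^{4/5}$ and $A_2\le\sqrt n$.* By (4.1) and (4.5), a calm path from $x$ satisfies $X_2=O(n^{2/3})$ and $s\ge n^{4/5}/2$ until it reaches $\{|x|\le2n\}$. Thus $X_2<\lambda_2s/2-n^{3/4}$, and $G$ is avoided until then.

*Case 3: $A_1\le\sqrt n<A_2$.* Either $|x|\le2n$, or Lemma 4.1 applies with the queues interchanged. In the latter case, with probability $1-o(1)$ the process reaches $(0,n+1)$ inside $\{x_1<x_2\}$, which is disjoint from $G$.

From $\{|x|\le2n\}$, the set $G$ is reached before $T$ with probability $O(1/n)$, by (4.4) and (5.5). Only Case 1 contributes to leading order, and the lemma follows. ■

### 5.6 A proof of Proposition 5.1

**Step 1: The bound (5.1).** By (2.1) and the Markov property at $\sigma$,
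$$(J^{\rm new}-J^{\rm old})(\eta)\,E_0T=E^\eta_0\big[(C^{\rm new}-C^{\rm old})(\eta,X(\sigma));\ \sigma<T\big].$$
Both costs are $O(n^{\delta+1})$ on $G$. Lemmas 5.2–5.4 and (5.6) now give (5.1), with
$$w:=n^{\delta+1}P[A_1\ge j]\,\Delta,\qquad \beta:=n^{\delta+1}P[A_1\ge j]\,\big(I_-(\tfrac12)+\tfrac12\Delta-I_0\big).$$
The required bounds on $w$ and $\beta$ follow from (5.3).

**Step 2: An exponential moment.** The argument is that of Khas'minskii [7], and it applies to either pair. The coin matters only on $S:=\{0<|x|\le6Ln\}$. Let $N_k$ be the number of visits to $S$ before time $k$. By (2.1), $\sup_xE_xN_T\le K_0n$ for some $K_0\ge1$. Put $\kappa:=1+1/(2K_0n)$, and note that
$$\kappa^{N_k}\le1+(\kappa-1)\sum_{i<k}\mathbf 1[X(i)\in S]\,\kappa^{N_k-N_i}.$$

Set $u_0(x):=E_x\kappa^{N_T}$ and $u_1(x):=E_x\sum_{k<T}\kappa^{N_k}c(X(k))$. The Markov property gives
$$u_0(x)\le1+\tfrac12\max_Su_0,\qquad u_1(x)\le C(\eta,x)+\tfrac12\max_Su_1 .$$
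Apply these inequalities first on a finite horizon, where the maxima are finite, and then let the horizon grow. This yields $u_0\le2$ and $\max_Su_1\le Kn^{\delta+1}$. For $x\in G$ it follows that
$$E_x\Big[\kappa^{N_T}\sum_{k<T}c(X(k))\Big]\le2u_1(x)\le Kn^{\delta+1}.$$

Splitting at the first large batch and using Lemma 4.2,
$$E_0[\kappa^{N_\sigma};\ \sigma<T]\le o(\bar q(n))+2\bar q(\theta n)\sum_k\kappa^{k+1}P[T>k,\tau\ge k]\le K\bar q(n).$$
Hence the rv $Q:=\mathbf 1[\sigma<T]\sum_{\sigma\le k<T}c(X(k))$ satisfies
$$\sup_\eta E^\eta_0[\kappa^{N_T}Q]\le K\omega(n). \tag{5.8}$$

**Step 3: The bound (5.2).** Expand $E_0^\eta Q$ over finite busy cycles, recording the coin at each visit to $S$. This gives a series of terms $\eta^{\rm heads}(1-\eta)^{\rm tails}$ with nonnegative coefficients.

Let $\zeta$ be complex with $|\zeta|+|1-\zeta|\le\kappa$. The sum of the moduli of the terms at $\zeta$ is at most $E_0^{\eta'}[\kappa^{N_T}Q]$, where $\eta'=|\zeta|/(|\zeta|+|1-\zeta|)$. By (5.8) and Vitali's theorem, the series is analytic and bounded by $K\omega(n)$ inside this ellipse. The same is true of $J^{\rm new}-J^{\rm old}$, which is the difference of two such series divided by $E_0T$.

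The ellipse contains a disc of radius $n^{-1/2}/K_\varepsilon$ about each point of $[\varepsilon,1-\varepsilon]$. Cauchy's estimates, together with Bernstein's inequality for $\psi$, give (5.2). ■

## 6. THE CLASS OF COST CURVES

### 6.1 Exact realization

Let $\mathcal E_d(F)$ be the uniform distance from a periodic function $F$ to the trigonometric polynomials of degree at most $d$. Three classical facts are needed [3].

- Jackson's inequality: $\mathcal E_d(F)\le K_rd^{-r}\|F^{(r)}\|$ for $d\ge1$.
- The Landau–Kolmogorov inequality: $\|F^{(r)}\|\le K_r\|F\|^{3/4}\|F^{(4r)}\|^{1/4}$.
- A function in $\Lambda^\alpha$ on a compact subinterval of $[0,1]$ has a $2\pi$-periodic extension in $\Lambda^\alpha$, and this extension satisfies $\mathcal E_d=O(d^{-\alpha})$.

**Proposition 6.1.** *Let $(n_m)$ be regular. Let $F$ be continuous and $2\pi$-periodic, with $\mathcal E_{\sqrt{n_m}}(F)=O(\omega(n_m))$. Then $F$ has property* **(a)** *of Section 3.*

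**Proof:** Each scale will correct the errors left by the preceding ones.

**Step 1: The setup.** Pass to an arithmetic subsequence with $n_{m+1}\ge6Ln_m$, and write $\omega_m:=\omega(n_m)$. By (S2) there is an integer $r$ such that
$$\sum_{i\le m}\omega_i\,(n_i/n_m)^{r/2}\le K\omega_m,\qquad \omega_m\le K\omega_{m+1},\qquad\sum_{i\ge m}\omega_i\le K\omega_m. \tag{6.1}$$
Fix a smooth function $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)$ and equal to $1$ on $[\varepsilon,1-\varepsilon]$. Let $z\in(0,z_0]$ be small. Constants may now depend on $F$ and $\chi$, but not on $z$.

Discard initial terms of the sequence, so that $\omega_1\le1$ and Proposition 5.1 applies at every $n_m$ with its $o(1)$ term at most $z^2$. The constants in (6.1) are unaffected. Put $b:=z^{3/2}\omega_1$.

Start from the pair $(g_0,g_0)$, whose cost curve $J_0$ is constant. Apply Proposition 5.1 successively at $n_1,n_2,\dots$, so that
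$$J_m-J_{m-1}=\beta_m+w_m(\psi_m+\Theta_m).$$
Extend $\chi\Theta_i$ periodically, and define the residual
$$R_m:=bF-\sum_{i<m}w_i(\psi_i+\chi\Theta_i).$$
Choose $w_m\psi_m$ to be a best approximation to $R_m$ of degree at most $\sqrt{n_m}$. Then $|w_m|\,\|\psi_m\|\le2\|R_m\|$.

**Step 2: The choice is admissible.** It is shown by induction that $\|\psi_m\|\le z$. First, $\|\psi_1\|\le Kz^{3/2}\le z$ for small $z$.

Suppose that $\|\psi_i\|\le z$ for all $i\le m$. By (5.1)–(5.2), $\|\chi\Theta_i\|\le Kz^2$ and $\|(\chi\Theta_i)^{(4r)}\|\le Kn_i^{2r}$. The Landau–Kolmogorov inequality gives
$$\|(\chi\Theta_i)^{(r)}\|\le Kz^{3/2}n_i^{r/2}.$$
The earlier $\psi_i$ have degree at most $\sqrt{n_m}$, so they do not affect $\mathcal E_{\sqrt{n_m}}(R_m)$. Jackson's inequality and (6.1) therefore yield
$$\begin{aligned}\|R_{m+1}\|&\le\mathcal E_{\sqrt{n_m}}(R_m)+|w_m|\,\|\chi\Theta_m\|\\ &\le Kb\,\omega_m+Kz^{3/2}\sum_{i\le m}\omega_i(n_i/n_m)^{r/2}\ \le\ Kz^{3/2}\omega_{m+1}.\end{aligned}$$
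The constant does not depend on $m$ or $z$. Hence $\|\psi_{m+1}\|\le Kz^{3/2}\le z$ for small $z$. In particular $\|R_m\|\to0$.

**Step 3: The limit.** Each state is modified at most once, so the pairs converge to a deterministic pair. It agrees with the $m$-th pair on $\{|x|\le n_{m+1}\}$. By (2.2), its cost curve satisfies
$$|J-J_m|\le KE_0[T^{\delta+1};\ T>n_{m+1}]\to0 .$$
With $V:=J_0+\sum_m\beta_m$, it follows that
$$J=V+bF+(1-\chi)\sum_mw_m\Theta_m\qquad\text{on }[0,1].$$
The last term vanishes on $[\varepsilon,1-\varepsilon]$. Elsewhere it is at most $Kz^2\omega_1=Kz^{1/2}b$ in absolute value, and this is below $\varepsilon b$ for small $z$. ■

Property (b) reduces to property (a). Given $F$ on $[0,1]$, put $\tilde F(u):=F(2u-\frac12)$ on $[\frac14,\frac34]$. If a pair has cost curve $V+b\tilde F$ on that interval, then the pair $(f^{3/4},f^{1/4})$ has cost curve $V+bF$ on $[0,1]$.

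### 6.2 A proof of Theorem 3.1

The sequence $n_m=2^m$ is regular, and $\omega(n_m)\asymp(\sqrt{n_m})^{-\alpha}$. Part (ii) follows by applying Proposition 6.1 to periodic extensions of $F$ and $\tilde F$.

For part (i), Lemma 4.2 with $\Gamma=\gamma$ gives
$$P_0[T>n]\le E_0T\,\bar q(\theta n)+o(n^{-\gamma})\le Kn^{-\gamma}.$$
Write $C(\eta,0)=\sum_{m\ge0}C_m(\eta)$, where $C_m$ is the contribution of the event $4^m\le T<4^{m+1}$. Then $0\le C_m\le K2^{-m\alpha}$, and $C_m$ is a polynomial involving at most $4^{m+1}$ tosses.

As in Step 3 of Section 5.6, $|C_m(\zeta)|\le K2^{-m\alpha}$ whenever $|\zeta|+|1-\zeta|\le1+4^{-m}$. With $r=\lfloor\alpha\rfloor+1$, Cauchy's estimate gives $|C_m^{(r)}|\le K_\varepsilon2^{m(r-\alpha)}$ on $[\varepsilon,1-\varepsilon]$. The $r$-th differences of $J$ with step $u$ on that interval are thus bounded by
$$K_\varepsilon\sum_m2^{-m\alpha}\min\{1,(2^mu)^r\}=O(u^\alpha).\qquad■$$

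### 6.3 A proof of Theorem 3.2

Extend $F$ and $\tilde F$ to continuous periodic functions. By the Weierstrass theorem, there are positive integers with $n_{m+1}\ge(m+1)^2n_m$ such that both functions satisfy $\mathcal E_{\sqrt{n_m}}\le2^{-m}$.

Let $A_2$ be Bernoulli with mean $\mu_2/3$, and let
$$P[A_1=mn_m]=p\,2^{-m}n_m^{-\delta-1},\qquad m\ge1,$$
with the remaining mass at $0$. Then $EA_1^{\delta+1}=p\sum_mm^{\delta+1}2^{-m}$, so (R1) and (R3) hold for small $p>0$.

For fixed $\theta$ and large $m$, the quantities $\bar q(\theta n_m)$, $\bar q(n_m)$ and $\bar q(n_m/\theta)$ all equal $P[A_1\ge mn_m]$. Hence $(n_m)$ is regular, with $\omega(n_m)\asymp2^{-m}$. Proposition 6.1 applies to both functions. ■

## 7. ON LIPSCHITZ CONTINUITY

### 7.1 The construction

Near $\eta=0$ a single head can decide the course of a busy period. The server holds queue 2 at a reserve level $n$, below which arrivals cannot push it. One head breaks the reserve, and the queue is then drained.

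Label the queues so that $EA_1^{\delta+2}=\infty$ if $E|A|^{\delta+2}=\infty$. Let $L$ be as in Section 5, and let $n$ range over all sufficiently large powers of $8$. The policy $\underline g$ gives priority to queue 2, except that it serves queue 1 on the sets
$$\{5Ln<x_1<6Ln,\ x_2\le n\}\ \cup\ \{2Ln<x_1\le5Ln,\ x_2=n\}. \tag{7.1}$$
The states $(i,n)$ with $3Ln\le i\le4Ln$ are called the *pivots* of scale $n$. The policy $\overline g$ serves queue 2 at the pivots and agrees with $\underline g$ elsewhere.

Queue 2 has priority on the columns $x_1=Ln$ and $x_1=6Ln$. So these columns can be crossed leftwards only through $(Ln,0)$ and $(6Ln,0)$.

### 7.2 A proof of Theorem 3.3

**Step 1: Under $\underline g$, starting from $(6Ln,0)$, all pivots of scale $n$ are visited before $T$ with probability at least $1/K$.**

The walk with steps $A_1-B_1$ has negative drift. With positive probability it stays strictly below its starting point at all positive times. On that event, up to probability $o(1)$, queue 1 is served until $X_2\ge n$. This takes $(1+o(1))n/\lambda_2<Ln$ slots.

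By then $t$ has fallen by at least $n/2$. So by (4.4) the region $x_1\ge6Ln$ is revisited before $T$ with probability $o(1)$. If it is not revisited, then $X_2\ge n$ until $X_1=2Ln$. Meanwhile $X_1$ decreases only by unit steps taken from the row $x_2=n$. Every pivot is therefore visited.

**Step 2: The effect of one head.** For a pivot $x$, define
$$D(x):=E\big[C(0,x+A-B_2e_2)-C(0,x+A-B_1e_1)\big],$$
and put $D=0$ elsewhere.

Consider two fluid paths from $x/n$ to $(L,0)$. The lower one is the priority fluid path. The upper one runs along $x_2=1$ to $(2L,1)$, and then follows the priority fluid path. At equal times they have equal values of $t$ and ordered values of $x_2$, and they separate at rate $\mu_2-\lambda_2$ during the first unit of time. By (R2), the difference $I_{\rm low}-I_{\rm up}$ of their costs has the sign of $c_1\mu_1-c_2\mu_2$ and is bounded away from zero.

Fix $z\in\mathbb Z^2$ and start at $x+z$ under $\underline g$. Suppose first that $z_2\ge0$. Then (4.5) applies to $X_2-n$ until $X_1=2Ln$. On a calm path, $O(n^{2/3})$ slots later $t$ is permanently below its minimum over the set (7.1) of scale $n$. Priority to queue 2 then prevails until $(Ln,0)$ is reached. So the scaled process follows the upper path with probability $1-o(1)$.

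If $z_2<0$, then $X_2-n$ starts as a random walk with steps $A_2-B_2$. Let $p(z_2)>0$ be the probability that this walk, started at $z_2$, remains negative forever. On that event the scaled process follows the lower path, up to probability $o(1)$. Otherwise the walk becomes nonnegative at a finite time whose law does not depend on $n$, and the upper path is followed.

Set $p(z_2)=0$ for $z_2\ge0$. By Section 2.2, uniformly over the pivots,
$$C(0,x+z)=C(0,(Ln,0))+n^{\delta+1}\big(I_{\rm up}+p(z_2)(I_{\rm low}-I_{\rm up})+o(1)\big).$$
Dominated convergence, justified by (2.1) and (R3), now gives
$$D(x)=n^{\delta+1}\big(\mu_2P[A_2=0]\,p(-1)\,(I_{\rm low}-I_{\rm up})+o(1)\big).$$
This estimate does not depend on the policy at smaller scales. If the smallest scale is large enough, $D$ has the same sign at all pivots, and $|D|\ge n^{\delta+1}/K$ at those of scale $n$.

**Step 3: Summation.** Under $f^\eta$, on the event $\{T>k\}$,
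$$E\big[C(0,X(k+1))\mathbf 1[T>k+1]\,\big|\,\mathcal F_k\big]=C(0,X(k))-c(X(k))+\eta D(X(k)).$$
The law of the remaining busy period does not depend on the policy. Hence
$$E_x^\eta[C(0,X(k));\ T>k]\le KE_x[T^{\delta+1};\ T>k]\to0 .$$
Summing over $k$ gives the usual comparison identity
$$C(\eta,x)-C(0,x)=\eta\,E^\eta_x\sum_{k<T}D(X(k)).$$

All terms have the same sign, and the probability of each finite path is continuous in $\eta$. There are at least $Ln$ pivots of scale $n$. Fatou's lemma and Steps 1–2 therefore give
$$\liminf_{\eta\downarrow0}\frac{|C(\eta,x)-C(0,x)|}{\eta}\ \ge\ \frac1K\sum_nn^{\delta+2}\,P^0_x[(6Ln,0)\text{ is visited before }T].$$
For $x=(i,i)$ the probability is $1$ whenever $6Ln\le i$, and (i) follows. For $x=0$ it is at least $P[A_1\ge6Ln]$. The sum over powers of $8$ then diverges if $EA_1^{\delta+2}=\infty$, and (ii) follows from (2.1). ■

## 8. APPLICATIONS TO THE STEERING PROBLEM

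### 8.1 The equation $J(\eta)=V$

**Corollary 8.1.** *Assume the hypotheses of Theorem 3.1.*

*(i) Every nonempty compact subset of $(0,1)$ is the solution set of $J(\eta)=V$ for some deterministic pair and some $V$ with $J(0)<V<J(1)$.*

*(ii) If $\gamma>\delta+\frac32$, every cost curve is continuously differentiable on $(0,1)$. If $\gamma\le\delta+\frac32$, some pair, possibly randomized, has a nowhere differentiable cost curve.*

**Proof:** For (i), take a smooth $F_0\ge0$ which vanishes exactly on the given set, and let $\eta_0$ be a point of the set. Apply property (a) to $(\eta-\eta_0)F_0(\eta)$, with $\varepsilon$ small.

For (ii), note that $\Lambda^\alpha\subset C^1$ when $\alpha>1$. When $\alpha\le1$, the class contains $\sum_k2^{-k}\cos(2^k\eta)$, which is nowhere differentiable [4]. ■

### 8.2 The stochastic approximation

The adaptive policy of [8] uses in slot $k$ the bias $\eta(k)$, where $\eta(k+1)$ is the projection on $[0,1]$ of
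$$\eta(k)+a_{k+1}\big(V-c(X(k+1))\big).$$
The steps satisfy $a_k\downarrow0$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Take $X(0)=0$. If $E|A|^{2\delta+3}<\infty$, $J$ is strictly increasing and $J(0)<V<J(1)$, then $\eta(k)$ converges a.s. to the root [8, Thm. 4.1]. No rate can be added to this statement, even for fixed traffic and fixed steps.

**Corollary 8.2.** *Assume the hypotheses of Theorem 3.1 with $\gamma>2\delta+3$. Fix steps as above and any sequence $r_k\downarrow0$. There is a pair, possibly randomized, with a strictly increasing $C^\infty$ cost curve, such that for $V=J(\frac12)$, $X(0)=0$ and $\eta(0)=1$,*
$$P\big[\eta(k)-\tfrac12\ge r_k\text{ for all large }k\big]>0 .$$

**Proof:** Set $Y(i):=J(\eta(i))-c(X(i+1))$, and define
$$\xi_N:=\sup_{N\le k\le l}\Big|\sum_{i=k}^la_{i+1}Y(i)\Big|,\qquad d_N^2:=\sum_{i\ge N}a_i^2 .$$

By [8, Thm. 5.1, Cors. 6.3–6.5], $\sup_kE|X(k)|^{2\delta+2}\le K$ and $|h(\eta,x)|\le K(1+|x|^{\delta+1})$. The Lipschitz constants of $J$ and $h(\cdot,x)$ are at most $K$ and $K(1+|x|^{\delta+2})$. These constants are controlled by the law of $T$, and so do not depend on the pair.

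Put $\hat h:=h+J-c$ and $\hat h_i:=\hat h(\eta(i),X(i))$. The decomposition of [8, Section 7.2] reads
$$-Y(i)=\big[h(\eta(i),X(i+1))-\hat h_i\big]+\big[\hat h_i-\hat h_{i+1}\big]+\big[\hat h_{i+1}-\hat h(\eta(i),X(i+1))\big].$$
The first terms are martingale differences bounded in $L^2$. The second are differences of an $L^2$-bounded sequence. The third have $L^1$ norm at most $Ka_{i+1}$. Doob's inequality and summation by parts give
$$E\xi_N\le K(d_N+d_N^2), \tag{8.1}$$
uniformly over pairs.

Choose $N_1<N_2<\cdots$ so that at $N=N_m$ the right side of (8.1) is at most $4^{-m-2}$, while $a_N\le2^{-m-3}$ and $r_N\le2^{-m-1}$. Next choose a strictly increasing $F\in C^\infty$ with $|F|\le1$ and $F(\frac12)=0$, so flat at $\frac12$ that
$$F(\tfrac12+2^{-m})\sum_{i\le N_{m+1}}a_i\le2^{-m-3},\qquad m\ge1 .$$
By Theorem 3.1, some pair has $J=V+bF$ on $[0,1]$ with $0<b\le1$.

With positive probability there are no arrivals before time $N_1$. In that case $X(N_1)=0$ and $\eta(N_1)=1$, and (8.1) applies to the algorithm restarted at $N_1$. Thus, with conditional probability at least $\frac12$, $\xi_{N_m}\le2^{-m-3}$ for every $m$.

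On this event, suppose that $\eta(N_m)\ge\frac12+2^{-m}$, as is true for $m=1$. Consider an excursion below this level during $[N_m,N_{m+1}]$. The projection at $1$ is inactive during the excursion. The drift in its first step, the total drift in its other steps, and the noise each lower $\eta$ by at most $2^{-m-3}$. Hence
$$\eta(k)\ge\tfrac12+2^{-m-1}\ge\tfrac12+r_k,\qquad N_m\le k\le N_{m+1},$$
and the result follows by induction on $m$. ■
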